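# A Short Proof of Convergence for Linear Stochastic Approximation Procedures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the recursion**

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k),\qquad k=1,2,3,\dots$$

**in $\mathbb R^d$, where the matrices $A_k$ are symmetric and positive semidefinite and their arithmetic means tend to a positive-definite matrix $A$. Kouritzin proved that $h_k\to h$ if and only if the arithmetic means of the $b_k$ tend to $Ah$. We give a short, self-contained proof of this theorem. One telescoping sum yields necessity, and the same sum bounds each error by a contraction of the largest recent error, up to a vanishing term. No matrix products, auxiliary recursion, or compactness argument are needed.**

***Index Terms*—Stochastic approximation, almost sure convergence, strong law of large numbers, adaptive filtering.**

## I. INTRODUCTION

The linear procedure

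$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k),\qquad k=1,2,3,\dots \tag{1.1}$$

is used in regression and adaptive filtering to solve $Ah=b$ from noisy observations $A_k$ and $b_k$. Typically $A_k$ is an outer product, so it is singular, unbounded in $k$, and convergent only in the sense of averages. Consistency in such settings was studied by Fritz [2], Györfi [3], and Eweda and Macchi [1], among others. Kouritzin [5] showed that, for symmetric positive semidefinite $A_k$ whose means have a positive-definite limit, (1.1) converges exactly when the means of the $b_k$ do.

The proof in [5] has two stages. It first treats an auxiliary recursion in which $A_k$ is replaced by $A$. It then controls the difference between the two recursions by expanding products of the matrices $I-A_k/k$ over geometrically growing blocks, with the help of six auxiliary estimates. Kouritzin and Sadeghi [6] follow the same plan for the gains $k^{-\chi}$, $0<\chi<1$. Nonsymmetric coefficients were treated by Walk and Zsidó [10], who work in a Banach space and assume that the means of $\|A_k\|$ are bounded, and by Tadić [9], who obtains rates. (The description of [10] is from memory and that of [9] follows [6]; we have not compared our argument with those two texts.) For nonlinear procedures with Markovian noise, Liu, Chen, and Zhang [8] derive stability from laws of large numbers by rescaling the iterates and applying the Arzelà–Ascoli theorem.

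In this note we prove the theorem of [5] in a single stage. After multiplication by $k$, the recursion telescopes, and the coefficients appear only in unweighted sums, to which the hypotheses apply directly. Two uses of the triangle inequality then give

$$|h_{n+1}-h|\le\rho\max_{(1-\delta)n\le k\le n}|h_k-h|+o(1)$$

for suitable $\delta,\rho\in(0,1)$. Boundedness and convergence both follow at once. Thus neither the auxiliary recursion nor any estimate of a matrix product is required.

Several ingredients are borrowed. The necessity argument, the control of norms by traces, and the use of short geometric blocks on which a first-order gain beats a second-order loss all come from [5]. Freezing the iterate over a short block is the basic device of the ODE method [7]. The final step is the usual one for delay inequalities of Halanay type [4]. What we contribute is the direct derivation of the displayed inequality.

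## II. NOTATION AND RESULTS

### A. Notation List

$|x|$ denotes the Euclidean norm on $\mathbb R^d$, and $\|B\|$ the corresponding operator norm.

$I$ denotes the identity matrix, and $\operatorname{tr}B$ the trace of $B$.

$\lceil t\rceil$ denotes the least integer not smaller than $t$.

### B. The Main Result and Discussion

The following deterministic statement is [5, Proposition 1].

*Proposition 1:* Let $A_1,A_2,\dots$ be symmetric, positive semidefinite $d\times d$ matrices such that

$$\frac1n\sum_{k=1}^nA_k\to A, \tag{2.1}$$

where $A$ is positive definite. Let $h,h_1,b_1,b_2,\ldots\in\mathbb R^d$ be arbitrary, and define $h_2,h_3,\dots$ by (1.1). Then

$$h_n\to h\quad\text{if and only if}\quad\frac1n\sum_{k=1}^nb_k\to Ah.$$

For random coefficients the proposition is applied to each sample path. If the $A_k$ are symmetric and positive semidefinite, and the means of $A_k$ and $b_k$ tend almost surely to a positive-definite $A$ and to $b$, then $h_n\to A^{-1}b$ almost surely.

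*Remark 1:* Symmetry and definiteness enter the proof only through (3.1) and (3.2) below, and the argument works in any norm. It therefore also covers nonsymmetric $A_k$ satisfying (2.1), provided that the eigenvalues of $A$ have positive real parts and the means of $\|A_k\|$ converge (compare [9], [10]). To see this, let $P$ be the positive-definite solution of $A^TP+PA=I$, and use the norm $|x|_P=(x^TPx)^{1/2}$. Then (3.1) holds with $a_k=2+C\|A_k\|$ for a suitable constant $C$, and (3.2) holds for some $\lambda>0$ because

$$|(I-\delta A)x|_P^2=|x|_P^2-\delta|x|^2+\delta^2|Ax|_P^2.$$

*Remark 2:* Without symmetry, (2.1) alone is not enough. Take $d=2$, $b_k=0$, and $A_k=I+(-1)^k\sqrt{2k}\,J$, where $J$ is the rotation through a right angle. Then (2.1) holds with $A=I$, but $|h_{k+1}|^2=(1+k^{-2})|h_k|^2$. Hence $h_k\not\to0$ unless $h_1=0$.

## III. THE PROOF OF PROPOSITION 1

Put $a_k=2+\operatorname{tr}A_k$ and $a=2+\operatorname{tr}A$. The norm of a symmetric, positive semidefinite matrix is at most its trace, so

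$$1+\|I-A_k\|\le a_k\qquad\text{and}\qquad\frac1n\sum_{k=1}^na_k\to a. \tag{3.1}$$

If $\lambda>0$ is the least eigenvalue of $A$, then

$$\|I-\delta A\|\le1-\lambda\delta\qquad\text{for all sufficiently small }\delta>0. \tag{3.2}$$

Let $v_k=h_k-h$ and $z_k=b_k-A_kh$. By (2.1), we must show that $v_n\to0$ if and only if $n^{-1}\sum_{k=1}^nz_k\to0$. The recursion (1.1) reads

$$kv_{k+1}-(k-1)v_k=z_k+(I-A_k)v_k.$$

Sum this over $m\le k\le j$ and subtract $(j-m+1)v_m$ from both sides. For $1\le m\le j$ we obtain

$$j(v_{j+1}-v_m)=\sum_{k=m}^j\bigl[z_k+(I-A_k)v_k-v_m\bigr]. \tag{3.3}$$

*Necessity:* Suppose $v_n\to0$. Taking $m=1$ and $j=n$ in (3.3), and cancelling $nv_1$, gives

$$\Bigl|\frac1n\sum_{k=1}^nz_k\Bigr|\le|v_{n+1}|+\frac1n\sum_{k=1}^na_k|v_k|.$$

By (3.1), the upper limit of the right side is at most $a\sup_{k\ge N}|v_k|$ for every $N$. It is therefore zero.

*Sufficiency:* Suppose $n^{-1}\sum_{k=1}^nz_k\to0$. By (3.2), we can fix a small $\delta\in(0,1)$ and then $\rho$ so that

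$$\|I-\delta A\|+\Bigl(\frac{a\delta}{1-\delta}\Bigr)^2<\rho<1. \tag{3.4}$$

For each $n$, let $m=\lceil(1-\delta)n\rceil$ and $M_n=\max_{m\le k\le n}|v_k|$. A sum from $m$ to $j$ is a difference of two partial sums, and $m/n\to1-\delta$. Hence (2.1), (3.1), and the assumption on $z_k$ give, respectively,

$$\begin{aligned}
p_n&:=\Bigl\|I-\frac1n\sum_{k=m}^nA_k\Bigr\|\to\|I-\delta A\|,\\
q_n&:=\frac1m\sum_{k=m}^na_k\to\frac{a\delta}{1-\delta},\\
\epsilon_n&:=\frac1m\max_{m\le j\le n}\Bigl|\sum_{k=m}^jz_k\Bigr|\to0.
\end{aligned} \tag{3.5}$$

We now use (3.3) twice. First, for $m\le k\le n$ we have $|(I-A_k)v_k-v_m|\le a_kM_n$. Dividing (3.3) by $j\ge m$ therefore shows that

$$\max_{m\le k\le n}|v_k-v_m|\le\epsilon_n+q_nM_n. \tag{3.6}$$

Second, (3.3) with $j=n$ can be rearranged as

$$v_{n+1}=\Bigl(I-\frac1n\sum_{k=m}^nA_k\Bigr)v_m+\frac1n\sum_{k=m}^nz_k+\frac1n\sum_{k=m}^n(I-A_k)(v_k-v_m).$$

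The three terms have norms at most $p_nM_n$, $\epsilon_n$, and, by (3.1) and (3.6), $q_n(\epsilon_n+q_nM_n)$. Thus

$$|v_{n+1}|\le(p_n+q_n^2)M_n+(1+q_n)\epsilon_n. \tag{3.7}$$

By (3.4), (3.5), and (3.7), there is an $N$ such that

$$|v_{n+1}|\le\rho M_n+(1-\rho)\le\max\{M_n,1\}\qquad\text{for all }n\ge N.$$

By induction, no $|v_n|$ exceeds $\max\{1,|v_1|,\dots,|v_N|\}$, so $L=\limsup_n|v_n|$ is finite. Since $m\to\infty$, we have $\limsup_nM_n\le L$. Taking upper limits in (3.7) now gives $L\le\rho L$, and so $L=0$. □
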